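\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Convergence Bounds for the Contour and FastSV Connectivity Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Contour} algorithm finds connected components by applying a minimum-mapping operator to all edges in parallel. Du \emph{et al.} state that it converges in $\mathcal{O}(\log d)$ iterations, where $d$ is the largest diameter of a component. We show that this statement is false and replace it with a tight bound. For every fixed operator order $h\ge2$, the synchronous algorithm takes $\Theta(\min\{d,\sqrt n\})$ iterations in the worst case over graphs with $n$ vertices and assignments of vertex IDs. The lower bound holds on planar graphs of maximum degree four. Both bounds apply to synchronous \emph{FastSV}, which is the case $h=2$. We then recover a logarithmic dependence on the diameter: if the IDs are a uniformly random permutation, the unchanged algorithm converges on every graph in $\mathcal{O}(\log(2d)\log n)$ iterations with high probability. Finally, changing one line of the algorithm gives $\mathcal{O}(\log^2 n)$ iterations for all IDs, and $\mathcal{O}(\log n)$ with high probability for random IDs.
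\end{abstract}

\begin{IEEEkeywords}
connected components, parallel algorithm, minimum mapping, lower bound
\end{IEEEkeywords}

\section{Introduction}
Connected components are among the first things computed on a large graph. In a parallel computation, each iteration usually reads all edges and ends with a synchronization, so the number of iterations largely decides the running time.

Three kinds of iterative algorithms are relevant here. Let $n$ be the number of vertices and $d$ the largest diameter of a component. The first kind is label propagation, in which each vertex repeatedly takes the smallest label in its neighborhood. It needs up to $d$ iterations.

The second kind hooks trees together and compresses them, following Shiloach and Vishkin \cite{sv}. With suitable restrictions on hooking, $\mathcal{O}(\log n)$ iterations suffice.

The third kind drops these restrictions and performs propagation, hooking and compression in a single step. It includes \emph{FastSV} \cite{fastsv} and the \emph{Contour} algorithm of Du, Alvarado Rodriguez, Li, Dindoost and Bader \cite{contour}. These algorithms are short and perform well in experiments. The main theorem of \cite{contour} states that the two-order \emph{Contour} algorithm needs at most $\lceil\log_{3/2}d\rceil+1$ iterations.

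That theorem cannot be strengthened as stated, because it does not hold. We determine the true worst case and then show how to avoid it. All our results concern synchronous iterations, as does the theorem in \cite{contour}. Our contributions are the following.
\begin{enumerate}
\item For every fixed order $h\ge2$, the worst-case number of iterations of \emph{Contour} is $\Theta(\min\{d,\sqrt n\})$, and the same holds for \emph{FastSV} (Theorem~\ref{thm:worst}). For $d\le\sqrt n$, these algorithms are thus asymptotically no faster than label propagation in the worst case.
\item With uniformly random IDs, the unchanged algorithms need $\mathcal{O}(\log(2d)\log n)$ iterations on every graph with high probability (Theorem~\ref{thm:random}).
\item With one extra read per vertex and iteration, the bound becomes $\mathcal{O}(\min\{d,\log^2n\})$ for all IDs, and $\mathcal{O}(\min\{d,\log n\})$ with high probability for random IDs (Theorem~\ref{thm:repair}).
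\end{enumerate}

\section{Contour Algorithm}
\subsection{Problem Description}
Let $G=\langle V,E\rangle$ be an undirected graph with $n$ vertices and $m\ge1$ edges. The vertices have distinct IDs $0,\dots,n-1$ and are compared by ID. We write $N[v]$ for $v$ together with its neighbors, and $N[X]=\bigcup_{v\in X}N[v]$. Logarithms have base two.

The label of $v$ after $t$ iterations, or at \emph{time} $t$, is a vertex $L_t[v]$, also called the parent of $v$. Initially $L_0[v]=v$. A vertex is a \emph{root} at time $t$ if $L_t[v]=v$. We write $L_t^j$ for the $j$-fold iterate of $L_t$, with $L_t^0[v]=v$.

\begin{definition}[Convergence Time]
The convergence time $\tau$ is the first time at which every label is the smallest vertex of its component.
\end{definition}

\subsection{Minimum-Mapping Operator}
Throughout, $h\ge2$. For an edge $\{v,w\}$, the $h$-order operator of \cite{contour} computes $\min(L_t^h[v],L_t^h[w])$. It writes this value to the labels of $L_t^j[v]$ and $L_t^j[w]$, $0\le j<h$, wherever it is smaller. All edges read the old array, and the smallest write wins. Grouping the writes by endpoint gives the following equivalent form.

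\begin{definition}[Contour Iteration]
Each vertex $v$ \emph{offers} the value
\[
z_t(v)=\min_{w\in N[v]}L_t^h[w]
\]
to the vertices $v,L_t[v],\dots,L_t^{h-1}[v]$. Let $U_t[x]$ be the smallest value offered to $x$. Then
\begin{equation}\label{eq:rule}
L_{t+1}[x]=U_t[x].
\end{equation}
\end{definition}

The old label need not appear in the minimum, since $z_t(x)\le L_t[x]$. \emph{FastSV} \cite{fastsv} offers $L_t^2[w]$ to $v$ and to $L_t[v]$ for each neighbor $w$ of $v$, and offers $L_t^2[v]$ to $v$. This is rule (\ref{eq:rule}) with $h=2$, because offering $L_t^2[v]$ to $L_t[v]$ changes nothing.

\begin{definition}[Live Vertices]
A vertex is \emph{live} at time $t$ if it belongs to $I_t=\{L_t[v]:v\in V\}$. Let $R_t$ be the number of roots, and let $Q_t=|I_t|-R_t$ be the number of live non-roots.
\end{definition}

\begin{lemma}[Basic Properties]\label{lem:basic}
The label of a vertex stays in its component, and:
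\begin{enumerate}
\item[(i)] $L_{t+1}[v]\le L_t^2[v]\le L_t[v]\le v$.
\item[(ii)] $L_t[v]\le u$ for every $u$ within distance $t$ of $v$. In particular, $\tau\le d$.
\item[(iii)] $I_{t+1}\subseteq\{L_t[y]:y\in I_t\}\subseteq I_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w\in N[v]$ we have $L_{t+1}[v]\le z_t(v)\le L_t^h[w]$. Parts (i) and (ii) follow by induction. Every new label has the form $L_t^h[w]$ with $w$ in the same component, which gives the rest.
\end{proof}

If an iteration changes no label, the same inequality shows that adjacent vertices have equal labels. Hence the algorithm, which runs until nothing changes, performs $\tau+1$ iterations.

\subsection{Time Complexity Analysis: Upper Bound}
Components evolve independently, and only the order of the IDs matters. In this subsection we may therefore assume that $G$ is connected. Put $\lambda=1+\log n$. The next lemma adapts an argument of Liu and Tarjan \cite{lt}, whose potential comes from \cite{tvl}.

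\begin{lemma}[Compression]\label{lem:compress}
For every $t$, $\sum_{s\ge t}Q_s\le2\lambda|I_t|$. Also, $|I_{t+1}|<|I_t|$ whenever $Q_t>0$.
\end{lemma}
\begin{proof}
Let $\gamma_t(x)=\max(1,x-L_t[x])$, which never decreases with $t$, and let
\[
\Psi_t=\sum_{x\in I_t}\bigl(2\lambda-\log\gamma_t(x)\bigr).
\]
Every term lies between $\lambda$ and $2\lambda$.

The live non-roots form a forest under $L_t$. Partition it into paths $x_1,\dots,x_j$ with $L_t[x_i]=x_{i+1}$, each starting at a leaf of this forest. Such a leaf is not the parent of any live vertex, so $x_1\notin I_{t+1}$ by Lemma~\ref{lem:basic}(iii). This proves the second claim.

For $i<j$, Lemma~\ref{lem:basic}(i) gives
\[
\gamma_{t+1}(x_i)\ge\gamma_t(x_i)+\gamma_t(x_{i+1})\ge2\sqrt{\gamma_t(x_i)\gamma_t(x_{i+1})}.
\]
So the sum of $\log\gamma$ over the path grows by at least
\[
j-1+\tfrac12\log\bigl(\gamma_t(x_j)/\gamma_t(x_1)\bigr)\ge j-\lambda .
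\]
Removing the term of $x_1$ then lowers $\Psi$ by at least $\lambda$ more. No term increases and none is added. Hence $\Psi_t-\Psi_{t+1}\ge Q_t$, and summing proves the first claim.
\end{proof}

\begin{lemma}[Square-Root Convergence]\label{lem:upper}
For every $h\ge2$, $\tau\le7\sqrt n+\mathcal{O}(\log^2n)$.
\end{lemma}
\begin{proof}
Let $t_1=\lceil\sqrt n\rceil$. By Lemma~\ref{lem:basic}(ii), any two roots at time $t_1$ are more than $t_1$ apart. If there are several roots, their balls of radius $\lfloor t_1/2\rfloor$ are disjoint, and each has at least $t_1/2$ vertices. A non-root never becomes a root, so $R_t\le2\sqrt n$ for all $t\ge t_1$.

Let $W=\lceil4\lambda\rceil$ and $t\ge t_1$. By Lemma~\ref{lem:compress}, some $s\in[t,t+W)$ has $Q_s\le|I_t|/2$. Therefore $|I_{t+W}|\le|I_t|/2+2\sqrt n$. At time $t_1+W\lceil\log n\rceil$, at most $4\sqrt n+1$ vertices are live, and so $|I_t|+R_t\le6\sqrt n+1$.

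This sum drops in every iteration before convergence. If $Q_t>0$, then $|I_t|$ drops by Lemma~\ref{lem:compress}. If $Q_t=0$, all labels are roots, and the ends of some edge have different labels. The larger of these two roots receives a smaller offer, so $R_t$ drops.
\end{proof}

\subsection{Time Complexity Analysis: Lower Bound}
A vertex at depth $h$ in its tree makes offers to all its ancestors except the root. Those ancestors lose all their present children in the same iteration. A small label next to such a tree may therefore advance by only one edge.

We keep one large tree at depth $h$ by supplying it with $h-1$ new ancestors in every iteration. These come from small labels that the tree itself has delayed, and which meet one another at prescribed times.

\begin{definition}[Hard Graph]
Fix an integer $T\ge1$. Put $k=h-1$, $K=kT$ and $b=\lceil\log(K+1)\rceil$. Let $J_0=0$ and $J_{t+1}=hJ_t+1$. Let $t_0\ge2$ be the least index with $J_{t_0}\ge2T+b$, and put $D=J_{t_0}$ and $D'=J_{t_0-1}$.

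An \emph{$a$-arch} is a path whose vertices are given the \emph{heights} $0,1,\dots,a,a,\dots,1,0$. The graph $G_T$ has four parts.
\begin{enumerate}
\item \emph{Legs.} For $0\le i\le K$, leg $i$ is a $D$-arch $v_{i,0},\dots,v_{i,2D+1}$. We call $p$ the \emph{position} of $v_{i,p}$, and write $y_i=v_{i,0}$.
\item \emph{Junction.} Two vertices $v_{i,p}$ and $v_{j,p}$ with $p>D$ and height $\eta\le b$ are identified if the $b$-bit expansions of $i$ and $j$ share their first $\eta$ bits. The far ends of the legs thus merge in a binary tree. Their common endpoint is called $y_{-k}$.
\item \emph{Rungs.} For $0\le i<K$, rung $i$ is an edge joining the vertices of legs $i$ and $i+1$ at position $D+\lfloor i/k\rfloor$.
\item \emph{Starter.} Add vertices $y_{-k+1},\dots,y_{-1}$. For $-k\le i<0$, join $y_i$ to $y_{i+1}$ by a new $D'$-arch.
\end{enumerate}
IDs increase with height. At height zero they satisfy $y_{-k}>\dots>y_0>\dots>y_K$. Other ties are broken arbitrarily.
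\end{definition}

Drawing the legs side by side, with the starter beside leg $0$, shows that $G_T$ is planar. Its degrees are at most four, and at most three if $h=2$. Since $D\le h(2T+b)+1$, for fixed $h$ it has $\mathcal{O}(T^2)$ vertices and diameter $\mathcal{O}(T)$.

Each vertex $v$ of positive height has exactly one lower neighbor $\pi(v)$. Put $\pi(y_i)=y_i$, and call $\pi^D(v)$ the \emph{base} of $v$. Every edge not of the form $\{v,\pi(v)\}$ joins equal heights, and we call it \emph{horizontal}. Rungs have height at least $D-T\ge D/2>D'$, so all horizontal edges have height at least $D'$.

\begin{lemma}[Start-Up]\label{lem:start}
At time $t_0$, every vertex of $G_T$ is labeled by its base, with these exceptions: for $-k\le i<0$, both $y_i$ and the top vertex with base $y_i$ on the arch from $y_i$ to $y_{i+1}$ are labeled $y_{i+1}$.
\end{lemma}
\begin{proof}
We first show that $L_t=\pi^{J_t}$ for $t<t_0$. This holds for $t=0$. Assume it for $t$, and write $J=J_t$.

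The smallest contribution to $z_t(v)$ from $v$ and its non-horizontal neighbors is $\pi^{hJ+1}(v)$. A horizontal neighbor of height greater than $hJ$ contributes a vertex that is one level higher, and so has no effect. If $t+1<t_0$, then $hJ<D'$, so $z_t=\pi^{hJ+1}$. If $v$ makes an offer to $x=\pi^{jJ}(v)$, then $z_t(x)=\pi^{jJ}(z_t(v))\le z_t(v)$. Thus $L_{t+1}=z_t=\pi^{J_{t+1}}$.

Now let $t=t_0-1$, so that $J=D'$ and $hJ+1=D$. Horizontal edges of height $D$ still have no effect. Across a lower horizontal edge, each end contributes its base. Both ends of a lower rung have base $y_{-k}$. Hence every vertex offers its own base, except for one top vertex on each starter arch. That vertex offers $y_{i+1}$ to itself and to its parent $y_i$. Offers go only to vertices with the same base as the sender, and the claim follows.
\end{proof}

For $0\le s\le T$, put $q=sk$ and $r=q-k$. For $0\le i\le K$, let
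\[
A_i(s)=\{v_{i,p}:p\le D+s\}.
\]
Let $B_0$ be the starter without $y_0$, and let $B_s=\bigcup_{r\le i<q}A_i(s)$ for $s\ge1$. Let $Z_s$ consist of the vertices at distance less than $s$ from $\{y_i:-k\le i<r\}$. In particular, $Z_0$ is empty.

\begin{lemma}[Unit Speed]\label{lem:speed}
For $0\le s\le T$, the following hold at time $t_0+s$.
\begin{enumerate}
\item[(a)] For $r\le i<q$, the label of $y_i$ is $y_{i+1}$.
\item[(b)] For $q\le i\le K$, all of $A_i(s)$ is labeled $y_i$.
\item[(c)] The labels in $B_s$ belong to $\{y_r,\dots,y_q\}$.
\item[(d)] Every other vertex is labeled $y_r$, except that vertices of $Z_s$ may be labeled $y_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:start} gives the case $s=0$. Assume the claim for some $s<T$, and let $t=t_0+s$.

We first check that, for $s\ge1$, the set $N[Z_s]$ is disjoint from $X=\bigcup_{i\ge r}A_i(s+1)$. A path from some $y_j$ with $j<r$ can enter $X$ in two ways. It can enter at a position between $D$ and $D+s+1$. The height there is at least $D-s>s$, so the path has more than $s$ edges. If $s=1$, it can also enter at $y_0$, which is adjacent to no vertex of height zero. Again the path has more than $s$ edges.

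By (a)--(d), $L_t^h[v]=y_i$ on $A_i(s)$ for $i\ge q$. Elsewhere $L_t^h[v]=y_q$, except at some vertices of $Z_s$, where it is $y_K$. Rung $i$ lies at position $D+s$ if $q\le i<q+k$, and at a later position if $i\ge q+k$. So the offers are as follows.

(1) A vertex of $A_i(s)$, $i\ge q$, makes its offer only to itself and to $y_i$. The value is $y_i$, except that $v_{i,D+s}$ offers $y_{i+1}$ when $q\le i<q+k$.

(2) The vertex $v_{i,D+s+1}$, $i>q$, has label $y_r$. It offers $y_i$ to itself and to its first $h-1$ ancestors $y_r,\dots,y_{q-1}$. The offer does not reach $y_q$.

(3) A vertex of $N[Z_s]$ has label $y_r$ or $y_K$, and offers $y_q$ or $y_K$. The offer goes to the vertex itself and either to $y_r,\dots,y_{q-1}$ or to $y_K$.

(4) Every other vertex offers exactly $y_q$.

Every vertex offers itself at most $y_q$. Thus a new label equals $y_q$ unless (1), (2) or (3) supplies something smaller. For $i\ge q$, all of $A_i(s+1)$ receives $y_i$, except that $y_i$ and $v_{i,D+s}$ receive $y_{i+1}$ when $i<q+k$. This proves (a), (b) and (c) for $s+1$.

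The vertices $y_r,\dots,y_{q-1}$ receive $y_K$, by (2) with $i=K$. The vertices of $N[Z_s]$ receive $y_q$ or $y_K$. Both sets lie in $Z_{s+1}$, and every remaining vertex receives $y_q$. This proves (d).
\end{proof}

\begin{theorem}[Worst-Case Convergence]\label{thm:worst}
Fix $h\ge2$, and let $n\ge2$ and $d\ge1$. Over all graphs with at most $n$ vertices and component diameters at most $d$, and over all assignments of IDs, the largest convergence time of rule (\ref{eq:rule}) is
\[
\Theta\bigl(\min\{d,\sqrt n\}\bigr).
\]
The upper bound is uniform in $h$. The lower bound holds for connected planar graphs of maximum degree four. For $h=2$, which is also FastSV, maximum degree three suffices.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:basic}(ii) and~\ref{lem:upper} give the upper bound. By Lemma~\ref{lem:speed}(b), $G_T$ has at least two roots at time $t_0+T-1$, so $\tau\ge t_0+T$. Take $T=\lfloor\varepsilon\min\{d,\sqrt n\}\rfloor$, where $\varepsilon>0$ depends only on $h$ and is small enough for $G_T$ to meet both limits. If this gives $T=0$, use a single edge.
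\end{proof}

For example, $h=2$ and $T=29$ give $D=63$ and $t_0=6$. The graph has fewer than $4000$ vertices and diameter at most $254$. It needs at least $35$ iterations, whereas the bound stated in \cite{contour} allows $15$.

The Diameter Convergence lemma of \cite{contour} applies a bound for path graphs to a shortest path inside $G$. This step is invalid, because other edges can move the labels off that path.

\section{Performance Optimization}
The hard graphs rely on a chosen order of the IDs, and on children leaving a parent just as it receives a small label. We show that removing either feature gives polylogarithmic convergence.

\subsection{Random Vertex IDs}
Fix $G$ and assign the IDs by a uniformly random bijection. We expose them from largest to smallest. At \emph{threshold} $\theta$, the owners of all IDs at least $\theta$ have been exposed, and $S$ denotes the set of the other $\theta$ vertices. A \emph{completion} assigns the remaining IDs to $S$.

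\begin{definition}[Decided Value]
Fix the exposed IDs. A vertex-valued function of the completion is \emph{known} if it always equals the same exposed vertex. It has \emph{witness} $u\in S$ if it is at most $u$ in every completion. It is \emph{decided} if it is known or has a witness.
\end{definition}

\begin{lemma}[Exposure]\label{lem:expose}
At every threshold, all the values $L_t[v]$ and $U_t[v]$ are decided.
\end{lemma}
\begin{proof}
We use two closure properties. First, the minimum of a fixed family of decided values is decided. Second, suppose that $F[v]$ is decided and $F[v]\le v$ for every $v$. Then $F[X]$ is decided whenever $X$ is. This is immediate if $X$ is known, and a witness of $X$ is also a witness of $F[X]$.

The values $L_0[v]$ are decided. If all $L_t[v]$ are decided, then so are all $L_t^j[v]$ and $z_t(v)$. For $x\in S$, the value $U_t[x]$ has witness $x$. For $x\notin S$, the set of vertices making offers to $x$ is the same in all completions, since a value with a witness lies in $S$. Hence $U_t[x]$ is decided, and so is $L_{t+1}[x]$.
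\end{proof}

\begin{lemma}[Stationary Label]\label{lem:plateau}
Suppose that $L_t[u]=L_{t+2}[u]=x$. Then no edge $\{v,w\}$ has $L_t[v]=x>L_t[w]$.
\end{lemma}
\begin{proof}
Otherwise $v$ offers $x$ a smaller value, so $L_{t+1}[x]<x$. Since $L_{t+1}[u]=x$, Lemma~\ref{lem:basic}(i) gives $L_{t+2}[u]<x$.
\end{proof}

\begin{lemma}[Distance Convergence]\label{lem:distance}
Let $u$ and $v$ be fixed vertices at distance $\ell\ge1$. Let $p=\lceil\log n\rceil$, and let $c$ be a positive integer. With probability at least $1-n^{-c-2}$, we have $L_t[u]\le v$ at time $t=2p(\lceil\log\ell\rceil+2c+6)$.
\end{lemma}
\begin{proof}
Fix a path $u=u_0,\dots,u_\ell=v$, and lower $\theta$ from $n$ to $1$. While $v$ is unexposed, let $H(j)$ be the first time at which the label of $u_j$ lies in $S$. It is finite by Lemma~\ref{lem:basic}(ii). By Lemma~\ref{lem:expose}, it depends only on the exposed IDs, and $L_{H(j)}[u_j]$ has a witness $\omega(j)$. Initially $H(j)=0$ and $\omega(j)=u_j$.

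If $v$ is exposed, we freeze $H$ and $\omega$ at their values just before that step. Whether or not this happens, the final $H(0)$ is the first time at which the label of $u$ is at most $v$.

\emph{Step 1: One exposure.} Suppose that the next exposed vertex is $x\ne v$. It is the largest vertex of $S$. Primes denote values after the exposure.

If $\omega(j)\ne x$, then $H'(j)=H(j)$, and we keep the witness. In particular, $H(\ell)=0$ and $\omega(\ell)=v$ throughout. If $\omega(j)=x$, we choose a new witness by a fixed rule. In this case, for every $e>j$ with $\omega(e)\ne x$,
\begin{equation}\label{eq:raise}
H'(j)\le2+\max_{j\le i\le e}H(i).
\end{equation}
To see this, let $t$ be the maximum on the right. At time $t$, the labels of $u_j,\dots,u_e$ are at most $x$, and that of $u_e$ is less than $x$. If $H'(j)>t+2$, then $L_t[u_j]=L_{t+2}[u_j]=x$. Some edge between $u_j$ and $u_e$ then contradicts Lemma~\ref{lem:plateau}.

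\emph{Step 2: Ordering the witnesses.} Fix $a<\ell$. List the distinct vertices among $\omega(a),\dots,\omega(\ell)$ in order of first appearance, followed by the rest of $S$ in a fixed order. Let $e_i$ be the index at which the $i$th distinct witness first appears, or $e_i=\ell$ if there are fewer than $i$. Put
\[
M_i=\max_{a\le j\le e_i}H(j),
\]
so that $M_1=H(a)$. Let $\rho_\theta$ be the place of $x$ in the list. Given the earlier exposures, it is uniform on $\{1,\dots,\theta\}$. We claim that
\begin{equation}\label{eq:shift}
M_i'\le\begin{cases}M_i&\text{if }\rho_\theta>i,\\ M_{i+1}+2&\text{if }\rho_\theta\le i.\end{cases}
\end{equation}

In the first case, nothing changes at the indices $a,\dots,e_i$. In the second case, $e_i'\le e_{i+1}$, because either $e_{i+1}=\ell$, or $i$ of the first $i+1$ witnesses stay in place. Also $\omega(e_{i+1})\ne x$, since this vertex is $v$ or has place $i+1$. Applying (\ref{eq:raise}) with $e=e_{i+1}$ proves the claim.

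Inequality (\ref{eq:shift}) also holds when the values are frozen, since $M_i\le M_{i+1}$. After the freezing step, we define $\rho_\theta$ by listing $S$ in a fixed order.

\emph{Step 3: Halving the threshold.} Consider a period in which $\theta$ falls from $\nu$ to $\nu'=\lceil\nu/2\rceil$. Put $i_{\nu'}=1$. For $\nu'<\theta\le\nu$, put $i_\theta=i_{\theta-1}+1$ if $\rho_\theta\le i_{\theta-1}$, and $i_\theta=i_{\theta-1}$ otherwise. By (\ref{eq:shift}), the value of $H(a)$ after the period exceeds the maximum of $H$ before the period by at most $2(i_\nu-1)$.

To bound $i_\nu$, take a row of $\nu$ slots. For $\theta=\nu,\dots,\nu'+1$, delete the $\rho_\theta$th remaining slot. Then $i_\nu$ is the original place of the first surviving slot. The deleted slots form a uniformly random set of size $\lfloor\nu/2\rfloor$. Hence $\Pr[i_\nu-1\ge j]\le2^{-j}$ for every integer $j\ge0$.

Take a union bound over the $\ell$ choices of $a$. The period raises the maximum of $H$ by at most $2(\lceil\log\ell\rceil+Y)$, where $Y$ is a nonnegative integer satisfying $\Pr[Y\ge j]\le2^{-j}$ given all earlier periods. Under the same conditioning,
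\[
\mathbb{E}[2^{Y/2}]\le\sum_{j\ge0}2^{-j-1}2^{j/2}<2 .
\]
There are $p$ periods. By Markov's inequality, their values $Y$ sum to at least $(2c+6)p$ with probability at most $2^{p-(c+3)p}\le n^{-c-2}$.
\end{proof}

\begin{theorem}[Random-ID Convergence]\label{thm:random}
Fix any graph, any order $h\ge2$ and a positive integer $c$. With uniformly random IDs, rule (\ref{eq:rule}) satisfies
\[
\tau\le2\lceil\log n\rceil\bigl(\lceil\log d\rceil+2c+6\bigr)
\]
with probability at least $1-n^{-c}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:distance} to the fewer than $n^2$ ordered pairs of distinct vertices that share a component.
\end{proof}

\subsection{Reading the Old Parent}
The second remedy lets each vertex see what its old parent has just received. Replace the copying step (\ref{eq:rule}) by
\begin{equation}\label{eq:repair}
L_{t+1}[v]=\min\bigl(U_t[v],\,U_t[L_t[v]]\bigr).
\end{equation}
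An iteration still takes $\mathcal{O}(m+n)$ work. Each new label is still at most $z_t(v)$ and of the form $L_t^h[w]$, so Lemmas~\ref{lem:basic} and~\ref{lem:compress} remain valid. Lemma~\ref{lem:expose} also remains valid, by the two closure properties in its proof.

\begin{lemma}[Surviving Root]\label{lem:survive}
Under rule (\ref{eq:repair}), let $x$ be a root at time $t+2$ that is not the smallest vertex of its component. Then some $y\in I_t$ with $y>x$ has $L_t[y]=x$ or $U_t[y]=x$.
\end{lemma}
\begin{proof}
The vertex $x$ is also a root at times $t$ and $t+1$, so $U_t[x]=x$. Its component contains an edge $\{v,w\}$ with $L_t[v]=x\ne L_t[w]$. If $v\in I_t$ and $v\ne x$, take $y=v$.

Otherwise, either $v=x$, or $v$ receives offers only from itself. In the latter case $U_t[v]=z_t(v)\ge U_t[x]=x$. In both cases $L_{t+1}[v]=x$.

Let $y=L_t[w]$. The offer of $w$ gives $U_t[y]\le x$. If $U_t[y]<x$, then (\ref{eq:repair}) gives $L_{t+1}[w]<x$. In the next iteration, $v$ would then offer $x$ a smaller value, contrary to the assumption. So $U_t[y]=x$. Since $U_t[y]\le y$ and $y\ne x$, we have $y>x$.
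\end{proof}

\begin{theorem}[Modified Convergence]\label{thm:repair}
For every graph, every $h\ge2$ and all IDs, rule (\ref{eq:repair}) has $\tau=\mathcal{O}(\min\{d,\log^2n\})$. For uniformly random IDs and any $c>0$, it has $\tau\le\min\{d,3\lceil(c+6)\log n\rceil\}$ with probability at least $1-n^{-c}$.
\end{theorem}
\begin{proof}
The bound $d$ is Lemma~\ref{lem:basic}(ii).

\emph{Arbitrary IDs.} Assume that $G$ is connected, and apply Lemma~\ref{lem:survive} at time $s$. At most $Q_s$ live vertices have $L_s[y]<y$. At most $Q_s+R_s-R_{s+1}$ have $U_s[y]<y$, since these are non-roots at time $s+1$. Therefore
\[
R_{s+2}\le1+2Q_s+R_s-R_{s+1}.
\]
Add $Q_{s+2}$ to both sides and sum over $t\le s<t+W$, where $W=\lceil28\lambda\rceil$. Lemma~\ref{lem:compress} yields
\[
W|I_{t+W+1}|\le W+(6\lambda+1)|I_t|.
\]
If $|I_t|\ge2$, this gives $|I_{t+W+1}|\le1+|I_t|/4\le\frac34|I_t|$. After $\mathcal{O}(\log^2n)$ iterations, only the smallest vertex is live.

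\emph{Random IDs.} Let $x\in I_{t+3}$ not be the smallest vertex of its component. Then $x=F[y]$ for some $y\in I_t$ with $y>x$ and some $F\in\{L_t,U_t,L_{t+2}\}$. This follows from Lemma~\ref{lem:survive} if $x$ is a root at time $t+2$, and from Lemma~\ref{lem:basic}(iii) otherwise. So if $\tau>3j$, there is a chain $x_0>\dots>x_j$ with
\[
x_{i+1}=F_i[x_i],\qquad F_i\in\{L_{3i},U_{3i},L_{3i+2}\}.
\]

Fix the vertex $x_0$ and the choices of the $F_i$, in one of $n3^j$ ways, and define the $x_i$ by this recurrence. Each $x_i$ is decided at every threshold. Let $\mathcal{E}_i$ be the event $x_0>\dots>x_i$.

The exposure at threshold $\theta$ determines whether $\mathcal{E}_{i+1}$ holds with $x_i$ having ID $\theta$. If it does, $x_{i+1}$ has a witness, whose ID is uniform on $\{0,\dots,\theta-1\}$. The increasing function $\varphi(a)=\binom{a+5}{5}$ has average $\varphi(\theta)/6$ on this set. Applying $\varphi$ to IDs and summing over $\theta$, we get
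\[
\mathbb{E}\bigl[\varphi(x_{i+1})\mathbf{1}_{\mathcal{E}_{i+1}}\bigr]\le\tfrac16\,\mathbb{E}\bigl[\varphi(x_i)\mathbf{1}_{\mathcal{E}_i}\bigr].
\]
Since $1\le\varphi\le n^5$ on all IDs, $\Pr[\mathcal{E}_j]\le n^56^{-j}$. A union bound gives $\Pr[\tau>3j]\le n^62^{-j}$. Take $j=\lceil(c+6)\log n\rceil$.
\end{proof}

In particular, rule (\ref{eq:repair}) with random IDs converges in $\mathcal{O}(\log d)$ iterations with high probability whenever $d\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$.

\section{Related Work}
Shiloach and Vishkin \cite{sv} and Awerbuch and Shiloach \cite{as} obtain $\mathcal{O}(\log n)$ iterations by moving only whole trees. \emph{FastSV} \cite{fastsv} and \emph{Contour} \cite{contour} also move parts of trees, so those analyses do not apply to them. We know of no earlier valid general bound for either algorithm that improves on $\mathcal{O}(d)$, and of no earlier superlogarithmic lower bound.

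The closest analysis is that of Liu and Tarjan \cite{lt}, who study other minimum-labeling algorithms and identify errors in several earlier proofs. They show that their algorithms R and RA take $\Theta(\log n)$ steps in the worst case, even at constant diameter. They also prove $\Theta(\log^2n)$ for algorithm S and $\mathcal{O}(\min\{d,\log^2n\})$ for algorithm A. Counting live vertices and measuring gaps between IDs, as in Lemma~\ref{lem:compress}, are ideas from their analysis of A. Rule (\ref{eq:repair}) follows their practice of shortcutting after the new hooks have been written.

Random priorities are a familiar tool for graph contraction \cite{lmw}. Cohen \cite{cohen} uses the fact that a running minimum of random ranks changes only logarithmically often. Exposing IDs in decreasing order is a form of backwards analysis \cite{seidel}. In our setting the set over which a minimum is taken depends on the IDs, and the witnesses of Lemma~\ref{lem:expose} handle this dependence.

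More elaborate algorithms, which add edges to the graph, have better bounds. Andoni \emph{et al.} \cite{andoni} and Behnezhad \emph{et al.} \cite{behnezhad} developed this approach in the massively parallel model, reaching $\mathcal{O}(\log d+\log\log n)$ rounds. Coy and Czumaj \cite{coy} made it deterministic, and Liu, Tarjan and Zhong \cite{ltz} obtained the same bound on a randomized PRAM. Our theorems concern the minimum-mapping iteration and do not improve these bounds for the connectivity problem itself.

\section{Conclusion}
For each fixed order $h\ge2$, the synchronous \emph{Contour} algorithm takes $\Theta(\min\{d,\sqrt n\})$ iterations in the worst case, and so does \emph{FastSV}. Random IDs restore the logarithmic dependence on the diameter, with high probability and up to a factor $\mathcal{O}(\log n)$. Reading the old parent gives a polylogarithmic bound for all IDs. It remains open whether the unchanged algorithm takes $\mathcal{O}(\log n)$ iterations with random IDs, and how its worst case depends on $h$ when $h$ grows with $n$.

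\end{document}
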